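# Ordered Subsets in a Fixed Order: Provable Acceleration of Mirror Descent and EM in Emission Tomography with Bounded Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In emission tomography, one pass through $k$ ordered subsets of the data is observed to do the work of about $k$ ordinary iterations. We prove this, up to logarithmic factors, for Ordered Subsets Mirror Descent and for Ordered Subsets EM with clipping, run in the digit-reversal or golden-ratio order. The model is a 2D or 3D parallel-beam scanner with a positive background, whose sampling is finer than the voxel grid by a constant factor. Images are bounded, and the data are bounded above and away from zero. For inconsistent data the acceleration lasts until the misfit is comparable to its optimal value. For images also bounded away from zero, with $M$ voxels per side and exact data, the worst-case number of passes that halves the error is $\lceil M/k\rceil$, up to constants and powers of $\ln k$. For Poisson data and densities of smoothness $s\le1$ between known positive bounds, a single pass of relaxed, clipped Ordered Subsets EM with sufficiently many subsets attains the minimax rate.

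**Key words:** positron emission tomography, ordered subsets, mirror descent, EM algorithm, minimax estimation.

## 1 Introduction

This paper explains why Ordered Subsets accelerate image reconstruction in Positron Emission Tomography (PET). Ben-Tal, Margalit and Nemirovski ([BMN01]) introduced Ordered Subsets Mirror Descent (OSMD) and proved an efficiency estimate for it. The estimate does not improve with the number $k$ of subsets, and their Remark 5.1 leaves the advantage of subsets to experience. They also note the lack of efficiency estimates for the standard method, Ordered Subsets EM (OSEM, [Hud94]).

We show that, in a well-spread deterministic order, a step that reads one subset is worth a step that reads all the data, up to logarithms. This holds for the nonlinear methods themselves, with no random sampling, stored gradients or variance reduction. The main restrictions are an ideal, sufficiently sampled parallel-beam geometry, a positive background, and bounds on the images and the data. In OSEM the bounds on the images are enforced by clipping.

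The scanner is described in Section 2. The optimization problem, the methods and earlier work are discussed in Section 3. Section 4 contains the main tool, a sampling inequality for an image that changes while it is being viewed. The acceleration, with a nearly matching lower bound, is proved in Section 5. In Section 6 we show that a single pass over Poisson data can give a statistically optimal image.

## 2 The scanner and the order of the views

### 2.1 Images and projections

Let $d\in\{2,3\}$ and $\Omega=[-\frac12,\frac12]^d$. An *image* is an element of $H=L^2(\Omega)$, extended by zero to $\mathbf R^d$. Its $L^2$ norm is $\|\cdot\|$. We split $\Omega$ into $M^d$ equal cubic voxels, $M\ge2$, and denote by $H_M$ the space of images constant on each voxel.

The projection of $h$ in a unit direction $\theta$ is
$$(P_\theta h)(q)=\int h(q+\tau\theta)\,d\tau,\qquad q\in\theta^\perp .$$
The detector is a cube $[-1,1]^{d-1}$ in $\theta^\perp$, split into equal cubic *bins* of side at most $\eta\le1$. Averaging $P_\theta h$ over each bin gives $A_\theta h$.

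The directions are divided into $k$ subsets of equal size, listed in the order of use as $\Theta_0,\dots,\Theta_{k-1}$. We set $\Theta_{t+k}=\Theta_t$ and call $k$ consecutive steps a *pass*. For a family $g=(g_\theta)_{\theta\in\Theta_t}$ of functions constant on bins, put
$$\int_t g=\frac1{|\Theta_t|}\sum_{\theta\in\Theta_t}\int g_\theta,\qquad |g|^2=\int_t g^2 .$$
Let $A_th=(A_\theta h)_{\theta\in\Theta_t}$. Chords of $\Omega$ are shorter than 2, so $|A_th|^2\le2\|h\|^2$. The *back-projection* $A_t^*$ is the adjoint of the restriction of $A_t$ to $H_M$. It is an averaging operator: it preserves nonnegativity, and $A_t^*1=1$.

### 2.2 Well-spread orders

For a unit vector $\omega$, let $\pi_t(\omega,\varepsilon)$ be the fraction of directions $\theta\in\Theta_t$ with $|\theta\cdot\omega|\le\varepsilon$.

**Definition 2.1** *Let $D\ge1$. The order is $(D,\eta)$-spread if, for all unit $\omega$, all $\varepsilon\in[\eta,1]$ and all integer intervals $I$ with $|I|\ge\min(k,D/\varepsilon)$,*
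$$\frac\varepsilon D\le\frac1{|I|}\sum_{t\in I}\pi_t(\omega,\varepsilon)\le D\varepsilon. \tag{1}$$

The usual subsets are formed by azimuth. Subset number $j\in\{0,\dots,k-1\}$ has the $m$ azimuths $\pi(j+ki)/(km)$, $0\le i<m$. For $d=3$, each azimuth is combined with $m'$ values of the axial coordinate $\theta_3$. These are the midpoints of $m'$ equal parts of $[-h_0,h_0]$, where $0<h_0<1$. Two standard rules choose the subset $j(t)$ used at step $t$.

- *Digit reversal* ([Her93], [Gua94]). Here $k=p_1\cdots p_r$. The step $t=t_1+t_2p_1+t_3p_1p_2+\cdots$, with $0\le t_i<p_i$, uses $j(t)=t_1k/p_1+t_2k/(p_1p_2)+\cdots$.
- *Golden ratio* (cf. [Koh04]). Here $k$ is a Fibonacci number, $k'$ is the preceding one, and $j(t)=tk'\bmod k$.

**Proposition 2.1** *There is $D$, depending only on $h_0$ and, for digit reversal, on $\max_ip_i$, such that both orders are $(D,\eta)$-spread whenever $km\ge D/\eta$ and, for $d=3$, $m'\ge D/\eta$.*

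The proof is given in Appendix 1.

## 3 The optimization problem

The expected data of an image $x$ in subset $t$ are $A_tx+b$. The known constant $b>0$ models random and scattered events. Put $\mathrm{kl}(y,z)=y\ln(y/z)-y+z$. Given data $y_t=y_{t+k}$, the Maximum Likelihood problem is
$$f(x)\equiv\frac1k\sum_{t=0}^{k-1}f_t(x)\to\min\mid x\in X,\qquad f_t(x)=\int_t\mathrm{kl}(y_t,A_tx+b). \tag{2}$$
Here $X$ is a closed convex subset of $\{x\in H_M:0\le x\le B\}$. Fix $0<\alpha\le b$ and $\beta\ge b+2B$. Then $\alpha\le A_tx+b\le\beta$ on $X$. Until Section 6 we also assume
$$\alpha\le y_t\le\beta. \tag{3}$$
By Taylor's formula in the first argument,
$$\frac{(y-z)^2}{2\max(y,z)}\le\mathrm{kl}(y,z)\le\frac{(y-z)^2}{2\min(y,z)}. \tag{4}$$

Both methods below have a relaxation parameter $\lambda\in(0,1]$.

**OSMD.** Let $w$ be continuously differentiable and 1-strongly convex on $X$ with respect to $\|\cdot\|$. Let $W(\zeta)=\max_{x\in X}[\langle\zeta,x\rangle-w(x)]$. Starting from $\zeta_0=w'(x_0)$, set
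$$x_t=W'(\zeta_t),\qquad \zeta_{t+1}=\zeta_t-\tau f_t'(x_t),\qquad \tau=\frac{\lambda\alpha^2}{2\beta}. \tag{5}$$
At any step, $\zeta_t$ may be reset to $w'(x_t)$. Resetting after each pass gives the scheme of [BMN01], with their set $Y$ equal to $X$. The *potential* of the method is
$$V_t(v)=w(v)+W(\zeta_t)-\langle\zeta_t,v\rangle .$$
For example, on the capped simplex $\{\int x=1,\ 0\le x\le B\}$ one can use their $\ell_p$ setup, scaled as $w=B\|x\|_{L^p}^2/(2p-2)$, $1<p\le2$. Indeed, the Hessian of $\frac12\|x\|_{L^p}^2$ dominates multiplication by $(p-1)\|x\|_{L^p}^{2-p}x^{p-2}\ge(p-1)/B$.

**OSEM.** Here $X=\{x\in H_M:a\le x\le B\}$ with $0\le a<B$, and $x_0\in X$ is positive. The step is
$$x_{t+1}=\mathrm{clip}(x_t\mu_t),\qquad \mu_t=1-\lambda+\lambda A_t^*\frac{y_t}{A_tx_t+b}, \tag{6}$$
where clip moves each voxel value to the nearest point of $[a,B]$. Apart from clipping, $\lambda=1$ is the method of [Hud94], $\lambda<1$ is its relaxation ([Bro96]), and $k=\lambda=1$ is EM ([She82]). The potential is
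$$V_t(v)=B\int_\Omega\mathrm{kl}(v,x_t).$$

**Earlier work.** EM has an $O(1/t)$ efficiency estimate; see [Chu26] and the references there. Hudson and Larkin proved convergence of OSEM for consistent data and balanced subsets. Convergence under vanishing relaxation was established in [Bro96] and [Ahn03]. These results do not quantify a gain from subsets.

A gain is known when the components are sampled at random (e.g., [Ned01], [Str09]) or reshuffled before each pass ([Liu26]). For a fixed order, the estimates of [BMN01] and [Ned01] show no gain, and the recent Mirror Descent analysis in [Qiu26] uses stepsizes of order $1/k$. Some structure is needed: on the permutation-invariant quadratic example of [Sun21], every cyclic order is much slower than random sampling. Lu, Meng and De Sa ([Lu22]) derive rates from bounds on averages of consecutive gradient errors. Condition (1) also concerns consecutive steps, but it involves only the directions.

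In tomography, the closest analysis is that of Hamaker and Solmon ([Ham78]; see also [Nat86, Chapter V]). They study the linear, unconstrained Kaczmarz method in a disk by splitting the error into invariant polynomial subspaces. This approach meets two obstacles in problem (2).

A. Constraints, mirror maps and multiplicative updates mix frequencies, so these subspaces are no longer invariant.

B. With stepsizes independent of $k$, the image changes substantially during a pass. Each subset sees a different image, and small residuals need not mean that any one of these images is good.

The next section addresses both obstacles.

## 4 A sampling inequality for moving images

Let $\widehat h(\xi)=\int h(q)e^{-2\pi i q\cdot\xi}dq$ and $\langle\xi\rangle=1+|\xi|$. Define
$$\|h\|_-^2=\int\langle\xi\rangle^{-1}|\widehat h(\xi)|^2d\xi .$$
Let $L=2^\nu$ be the least power of two with $L\ge\min(k,D/\eta)$. Thus $L<2k$ and $\nu\le\lceil\log_2k\rceil$. A *block* is an integer interval $[jL,(j+1)L)$. Its *dyadic intervals* are the block itself and the intervals obtained from it by repeated halving.

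Let $(h_t)$ be a sequence in a Hilbert space, indexed by a block. Write $h_I$ for its mean over $I$, and set
$$\mathrm{var}_I(h)=\frac1{|I|}\sum_{t\in I}\|h_t-h_I\|^2=\frac1{|I|^2}\sum_{\substack{t,t'\in I\\ t<t'}}\|h_t-h_{t'}\|^2,\qquad S(h)=\nu\sum_{I\text{ dyadic}}\mathrm{var}_I(h).$$
The quantity $S$ measures the motion of the sequence on all time scales.

For images $e_t\in H$ indexed by a block, and for $\ell=1,2,4,\dots,L$, put
$$F=\sum_t\|e_t\|_-^2,\qquad U=\sum_t\|e_t\|^2,\qquad S=S(e),\qquad G_\ell=\sum_{\substack{I\text{ dyadic}\\|I|=\ell}}\frac1\ell\sum_{t,t'\in I}|A_te_{t'}|^2 .$$
In $G_1=\sum_t|A_te_t|^2$, each image is seen by one subset only.

**Theorem 4.1** *Let the order be $(D,\eta)$-spread. There is $C_D$, depending only on $D$, such that for every sequence of images and every $\ell$,*
$$F\le C_D(G_1+S+\eta U),\qquad G_\ell\le C_D(F+S+\eta U). \tag{7}$$

Sampling of band-limited moving objects was studied in [Wil95]. Here the motion is arbitrary. The proof combines the Fourier slice theorem with the classical dyadic chaining of Rademacher and Menshov. A related logarithmic factor occurs in linear Kaczmarz theory ([Osw15]).

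**Proof.** In this proof $C$ depends only on $D$.

$1^0$. If $I'$ is a half of $I$, then $\|h_{I'}-h_I\|^2\le\mathrm{var}_I(h)$. For $t$ in a dyadic interval $J$, the difference $h_t-h_J$ is a sum of at most $\nu$ such increments. By the Cauchy–Schwarz inequality, every partition of the block into dyadic intervals $J$ satisfies
$$\sum_J o_J^2\le S(h),\qquad o_J=\max_{t\in J}\|h_t-h_J\|. \tag{8}$$

$2^0$. Fix $\delta\in(0,1]$ and $\xi\ne0$, and set
$$\varepsilon=\min(1,\delta/|\xi|),\qquad \psi_t(\xi)=\frac1{2\delta}\,\pi_t(\xi/|\xi|,\varepsilon).$$
Thus $2\delta\psi_t(\xi)$ is the fraction of $\theta\in\Theta_t$ with $|\theta\cdot\xi|\le\delta$. Note that $\delta\langle\xi\rangle^{-1}\le\varepsilon\le2\langle\xi\rangle^{-1}$.

Let $\varepsilon'=\max(\varepsilon,\eta)$, and let $L'$ be the least power of two with $L'\ge\min(k,D/\varepsilon')$. Then $L'\le L$ and $L'\varepsilon'\le2D$. Partition the block into dyadic intervals $J$ of length $L'$.

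By (1), the mean of $\psi_t$ over $J$ is at most $D\varepsilon'/(2\delta)$. We also have $\|h_t\|^2\le2\|h_J\|^2+2o_J^2$ and $L'\|h_J\|^2\le\sum_{t\in J}\|h_t\|^2$. Hence (8) gives
$$\sum_t\psi_t\|h_t\|^2\le\frac{2D^2}\delta\Big[(\langle\xi\rangle^{-1}+\eta)\sum_t\|h_t\|^2+S(h)\Big]. \tag{9}$$
This remains true if $\psi_t$ is replaced by its mean over the dyadic interval of length $\ell$ containing $t$, because the bound on the means over $J$ is preserved.

Now suppose $\varepsilon\ge\eta$. The mean of $\psi_t$ over $J$ is then at least $\varepsilon/(2\delta D)$. Since $\max_J\|h_t\|^2\le2\min_J\|h_t\|^2+8o_J^2$,
$$\frac\varepsilon{2\delta D}\sum_{t\in J}\|h_t\|^2\le2\sum_{t\in J}\psi_t\|h_t\|^2+\frac8\delta\,o_J^2 .$$
If instead $\varepsilon<\eta$, then $\langle\xi\rangle^{-1}\le\eta/\delta$. In both cases,
$$\langle\xi\rangle^{-1}\sum_t\|h_t\|^2\le4D\sum_t\psi_t\|h_t\|^2+\frac{16D}\delta S(h)+\frac\eta\delta\sum_t\|h_t\|^2. \tag{10}$$

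$3^0$. Let $Q_t(h)$ be the mean of $\|P_\theta h\|_{L^2}^2$ over $\Theta_t$. By the Fourier slice theorem, it is the mean of $\int_{\theta^\perp}|\widehat h|^2$.

For $\varphi\in C^1[-\delta,\delta]$ we have $|\varphi(\tau)-\varphi(0)|^2\le\delta\int_{-\delta}^\delta|\varphi'|^2$. Apply this to $\varphi(\tau)=\widehat h(\xi+\tau\theta)$, integrate over $\xi\in\theta^\perp$, and average over $\theta$. We get
$$\int\psi_t|\widehat h|^2\le2Q_t(h)+4\delta^2\int\psi_t|\nabla\widehat h|^2, \tag{11}$$
$$Q_t(h)\le2\int\psi_t|\widehat h|^2+4\delta^2\int\psi_t|\nabla\widehat h|^2. \tag{12}$$
Let $Q_t^+$ be the part of $Q_t$ coming from $|\xi|\ge1/(4\eta)$. Since $|\xi+\tau\theta|\ge|\xi|$ for $\xi\in\theta^\perp$, inequality (12) holds for $Q_t^+$ with both integrals restricted to these frequencies.

Each partial derivative of $\widehat h$ is the transform of $\chi h$, where $\chi\in C_c^\infty$ is fixed and agrees on $\Omega$ with a coordinate function times $-2\pi i$. Multiplication by $\chi$ is bounded in $L^2$ and in the Sobolev norm $\|\cdot\|_-$. By Plancherel's theorem, there is an absolute constant $C_0\ge1$ with
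$$\sum_t\int\frac{|\nabla\widehat e_t|^2}{\langle\xi\rangle}\le C_0F,\qquad \sum_t\int|\nabla\widehat e_t|^2\le C_0U,\qquad \int S(\nabla\widehat e(\xi))\,d\xi\le C_0S. \tag{13}$$
Without the gradients, the three left hand sides equal $F$, $U$ and $S$.

$4^0$. Take $\delta=1$. Apply (9), with the averaged weights, to the sequences $\widehat e_t(\xi)$ and $\nabla\widehat e_t(\xi)$, and integrate over $\xi$. Since $|A_th|^2\le Q_t(h)$, relations (12) and (13) give the second inequality in (7).

If we take $\ell=1$ and integrate only over $|\xi|\ge1/(4\eta)$, where $\langle\xi\rangle^{-1}\le4\eta$, we get
$$\sum_tQ_t^+(e_t)\le C(S+\eta U). \tag{14}$$

$5^0$. For general $\delta$, integrate (10) with $h_t=\widehat e_t(\xi)$. Then use (11), (9) and (13):
$$F\le8D\sum_tQ_t(e_t)+32C_0D^3\delta\,(F+S+\eta U)+\frac{16DS+\eta U}\delta .$$
The choice $\delta=1/(64C_0D^3)$ yields
$$F\le C\Big(\sum_tQ_t(e_t)+S+\eta U\Big). \tag{15}$$

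It remains to account for the bins. Write $g=P_\theta h=g^-+g^+$, splitting at frequency $1/(4\eta)$. Let $\Pi$ be averaging over the bin grid, extended to all of $\theta^\perp$. The Poincaré inequality on cubes gives
$$\|g^--\Pi g^-\|\le\frac\eta\pi\|\nabla g^-\|\le\frac12\|g\|.$$
Therefore $\|g\|\le2\|\Pi g\|+2\|g^+\|$, and so $Q_t(h)\le8|A_th|^2+8Q_t^+(h)$. Together with (14) and (15), this proves the first inequality in (7). ∎

For a constant sequence, $S=0$. Hence
$$\frac1{|I|}\sum_{t\in I}|A_th|^2\le3C_D\big(\|h\|_-^2+\eta\|h\|^2\big) \tag{16}$$
whenever $I$ is a block or a pass. For a pass, cover $[0,k)$ by blocks of total length at most $3k$.

We need two more standard estimates.

**Lemma 4.1** *There is an absolute constant $C_*$ with the following properties.*

(i) *If $h\in H_M$, then $\|h\|^2\le C_*M\|h\|_-^2$.*

(ii) *If $h\in H$ has zero mean on every cube of a grid of side $\varepsilon$, then $\|h\|_-^2\le C_*\varepsilon\|h\|^2$.*

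**Proof.** (i) We have $\widehat h(\xi)=p(\xi)\prod_j\frac{\sin(\pi\xi_j/M)}{\pi\xi_j/M}$, where $p$ is a trigonometric sum with $\int_{[-M/2,M/2]^d}|p|^2=\|h\|^2$. On this cube the product is at least $(2/\pi)^d$, and $\langle\xi\rangle\le2M$.

(ii) Let $\Pi$ be averaging over the grid. Split a test function $\varphi$ at frequency $1/\varepsilon$ and apply the Poincaré inequality to the low part. This gives $\|\varphi-\Pi\varphi\|^2\le C_*\varepsilon\int\langle\xi\rangle|\widehat\varphi|^2$. Now use $\langle h,\varphi\rangle=\langle h,\varphi-\Pi\varphi\rangle$ with $\widehat\varphi=\widehat h/\langle\xi\rangle$. ∎

## 5 Efficiency of the Ordered Subsets methods

From now on we make the following **sampling assumption**: the order is $(D,\eta)$-spread and the bins have side at most $\eta$, where
$$\eta=c_0/M,\qquad c_0=\min\big(1,(8C_DC_*)^{-1}\big). \tag{17}$$
By Proposition 2.1, a number of azimuths and axial values proportional to $M$ suffices.

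Below, $C$ and $c$ are positive constants depending on $D,\alpha,\beta,B$, and on $\kappa$ where it appears. They do not depend on $k$, $M$, $\lambda$ or the number $T$ of steps. We put
$$\Lambda=1+\lambda^2\nu^4 .$$

**Theorem 5.1** *Let the sampling assumption and (3) hold, and let $x_t$ be generated by OSMD or OSEM with constant $\lambda\in(0,1]$.*

(i) *For every $u\in X$ and $T\ge k$,*
$$\frac1T\sum_{t<T}f(x_t)\le C\Lambda\Big(\frac{V_0(u)}{\lambda T}+f(u)\Big). \tag{18}$$

(ii) *Suppose in addition that $V_t(u)\le\kappa\|x_t-u\|^2$ for all $t$. Then, for all $T$,*
$$\|x_T-u\|^2\le C\exp\Big(-\frac{c\lambda T}{\Lambda M}\Big)\|x_0-u\|^2+C\Lambda(M+k)f(u). \tag{19}$$

(iii) *Let $X=\{a\le x\le B\}$ and $x_0\equiv(a+B)/2$. There is $u\in X$, $u\ne x_0$, such that for the exact data $y_t=A_tu+b$,*
$$\|x_{jk}-u\|\ge\tfrac12\|x_0-u\|\quad\text{for all integers }0\le j\le cM/k .$$
*This remains true after any reordering of the subsets.*

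The extra hypothesis in (ii) holds for OSEM with $a>0$, with $\kappa=B/(2a)$, by (4). It also holds for OSMD if $w'$ is $2\kappa$-Lipschitz and a reset is made at every step.

**Discussion.** Let the data be consistent, so that $f(u)=0$, and let $k\ge2$. With $\lambda=\nu^{-2}$, the objective at the averaged iterate after $j$ passes is at most
$$\frac{CV_0(u)\ln^2k}{kj}.$$
Without relaxation, the same holds with $\ln^4k$.

For OSEM with $a>0$, parts (ii) and (iii) place the worst-case number of passes needed to halve the error between $cM/k$ and $\lceil C(M/k)\ln^4k\rceil$. Relaxation again replaces $\ln^4k$ by $\ln^2k$. The theorem also applies to the same directions merged into one subset, and shows that EM needs exactly the order of $M$ iterations. For $k\le M$ the gain is therefore $k$, up to logarithms.

The proof rests on two lemmas.

### 5.1 An inequality shared by both methods

**Lemma 5.1** *Assume (3), and put $r_t(v)=|A_tv+b-y_t|$. For both methods and all $v\in X$,*
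$$V_t(x_t)=0,\qquad V_t(v)\ge\tfrac12\|v-x_t\|^2, \tag{20}$$
$$V_{t+1}(v)\le V_t(v)+\gamma\big[Kr_t(x_t)r_t(v)-r_t(x_t)^2\big]. \tag{21}$$
*Here $K=2\beta/\alpha$, with $\gamma=\lambda\alpha^2/(4\beta^2)$ for OSMD and $\gamma=\lambda B/(2\beta)$ for OSEM.*

**Proof.** Write $y=y_t$, $z=A_tx_t+b$, $z'=A_tv+b$ and $r=r_t(x_t)$.

$1^0$. For OSMD, $V_t$ is 1-strongly convex and attains its minimum 0 at $x_t$. This gives (20). A reset decreases $V_t(v)$ by $\langle\zeta_t-w'(x_t),x_t-v\rangle\ge0$. Since $W'$ is 1-Lipschitz, we have, as in [BMN01],
$$V_{t+1}(v)\le V_t(v)+\tau\langle f_t'(x_t),v-x_t\rangle+\tfrac12\tau^2\|f_t'(x_t)\|^2 .$$
Here $f_t'(x_t)=A_t^*\frac{z-y}z$. Thus $\|f_t'(x_t)\|^2\le2r^2/\alpha^2$, and
$$\langle f_t'(x_t),v-x_t\rangle=\int_t\frac{z-y}z\big[(z'-y)-(z-y)\big]\le\frac{r\,r_t(v)}\alpha-\frac{r^2}\beta .$$
Inequality (21) follows from $\tau\le\alpha^2/(2\beta)$.

$2^0$. For OSEM, (20) follows from (4). Clipping moves each voxel value toward $v$, so it does not increase $\mathrm{kl}(v,\cdot)$. Concavity of the logarithm gives $\ln\mu_t\ge\lambda A_t^*\ln(y/z)$. Hence
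$$\int_\Omega\big[\mathrm{kl}(v,x_t\mu_t)-\mathrm{kl}(v,x_t)\big]\le\lambda\int_t\Big[(z'-b)\ln\frac zy+(z-b)\Big(\frac yz-1\Big)\Big].$$
The last integrand equals
$$(z'-y)\ln\frac zy-\mathrm{kl}(y,z)-b\Big[\frac yz-1-\ln\frac yz\Big].$$
The bracket is nonnegative. By (3) and (4),
$$\int_\Omega\big[\mathrm{kl}(v,x_t\mu_t)-\mathrm{kl}(v,x_t)\big]\le\lambda\Big[\frac{r\,r_t(v)}\alpha-\frac{r^2}{2\beta}\Big], \tag{22}$$
which proves (21). ∎

### 5.2 Progress over one block

The usual analysis applies (21) with $v$ equal to a solution. We also apply it with $v$ equal to an *earlier iterate*. This bounds the motion $S$ by the quantities $G_\ell$, while Theorem 4.1 bounds $G_\ell$ in terms of the motion. The first bound involves only $\sqrt{G_\ell}$, so the two can be combined without taking small steps.

For use in Section 6, we allow random iterates. Let $r_t(v)=|A_tv-g_t|$ with nonrandom $g_t$, and replace (21) by
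$$\mathbf E_tV_{t+1}(v)\le V_t(v)+\gamma\big[Kr_t(x_t)r_t(v)-r_t(x_t)^2+\sigma^2\big]. \tag{23}$$
Here $\mathbf E_t$ is the expectation given the history before step $t$. This history determines $x_t$ and $V_t$, and $v\in X$ may depend on it. Lemma 5.1 is the nonrandom case with $\sigma=0$.

**Lemma 5.2** *Let the sampling assumption hold. Let (20) and (23) hold on a block $[t_0,t_0+L)$, with $\gamma,K$ as in Lemma 5.1. Fix $u\in X$, and put*
$$\Phi=\mathbf EV_{t_0}(u),\qquad \Phi^+=\mathbf EV_{t_0+L}(u),\qquad Z=\sum_t\big(K^2r_t(u)^2+2\sigma^2\big).$$
*Then*
$$\sum_t\mathbf E\|x_t-u\|_-^2\le C\Lambda\Big(\frac{\Phi-\Phi^+}\gamma+Z\Big). \tag{24}$$
*If also $V_t(u)\le\kappa\|x_t-u\|^2$ on the block, then*
$$\Phi^+\le\Big(1-\frac{c\lambda L}{\Lambda M}\Big)\Phi+\gamma Z. \tag{25}$$

**Proof.** Take $e_t=x_t-u$. Let $F,U,S,G_\ell$ now denote the expectations of the quantities of Section 4. They still satisfy (7). Put $R=\sum_t\mathbf Er_t(x_t)^2$.

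$1^0$. Sum (23) with $v=u$, using $Krr'\le\frac12r^2+\frac12K^2r'^2$. This gives
$$R\le2(\Phi-\Phi^+)/\gamma+Z. \tag{26}$$

$2^0$. Let $t'<t''$ lie in a dyadic interval $I$ of length $\ell$. Sum (23) from $t'$ to $t''-1$ with $v=x_{t'}$. By (20),
$$\mathbf E\|x_{t''}-x_{t'}\|^2\le2\gamma\sum_{t\in I}\big[K\,\mathbf E\,r_t(x_t)r_t(x_{t'})+\sigma^2\big].$$
Consequently,
$$\mathbf E\,\mathrm{var}_I(e)\le\frac{2\gamma}\ell\sum_{t,t'\in I}\big[K\,\mathbf E\,r_t(x_t)r_t(x_{t'})+\sigma^2\big].$$
Sum over the intervals of length $\ell$. Use the Cauchy–Schwarz inequality and $r_t(x_{t'})^2\le2|A_te_{t'}|^2+2r_t(u)^2$. Then sum over the $\nu$ lengths $\ell\ge2$ and multiply by $\nu$:
$$S\le2\gamma K\nu^2\sqrt{R\,\big(2\max_\ell G_\ell+2Z\big)}+\gamma\nu^2Z. \tag{27}$$

$3^0$. Put $Y=R+Z+S+\eta U$. Since $G_1\le2R+2Z$, Theorem 4.1 gives $F\le2C_DY$, and then $G_\ell\le CY$ for all $\ell$. By (27),
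$$S\le C\lambda\nu^2\big(\sqrt{RY}+Z\big)\le\tfrac12Y+C\Lambda(R+Z).$$
Hence $Y\le C\Lambda(R+Z)+2\eta U$, and
$$F\le C\Lambda(R+Z)+4C_D\eta U .$$
By Lemma 4.1(i) and (17), the last term is at most $F/2$. Together with (26), this proves (24).

$4^0$. For every $t$ in the block, summing (23) from $t$ onward gives $\Phi^+\le\mathbf EV_t(u)+\gamma Z$. Average over $t$, then use Lemma 4.1(i) and (24):
$$\Phi^+\le\frac{\kappa U}L+\gamma Z\le\Gamma(\Phi-\Phi^++\gamma Z)+\gamma Z,\qquad \Gamma=\frac{C\Lambda M}{\lambda L}.$$
Thus $\Phi^+\le\frac\Gamma{1+\Gamma}\Phi+\gamma Z$. Since $L\le CM$, we have $1+\Gamma\le C\Lambda M/(\lambda L)$, and (25) follows. ∎

### 5.3 Proof of Theorem 5.1

$1^0$. By (4), $f_t(v)$ lies between $r_t(v)^2/(2\beta)$ and $r_t(v)^2/(2\alpha)$. Together with (16) and Lemma 4.1(i), this gives
$$f(x)\le C\big(\|x-u\|_-^2+f(u)\big),\qquad x\in X .$$
Sum (24) over the blocks meeting $[0,T)$. Their total length is at most $3T$, so their values of $Z$ add up to at most $CTf(u)$. The potentials telescope, and we obtain (18).

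$2^0$. A block contains each subset at most twice, so $Z\le Ckf(u)$. Iterate (25) over the complete blocks before $T$. On the remaining steps the potential increases by at most $\gamma Z$. The accumulated noise term is at most $C\Lambda(Mk/L)f(u)$, and $Mk/L\le C(M+k)$. Since $L\le CM$, omitting an incomplete block changes the exponential by a bounded factor. This proves (19).

$3^0$. Let $h\in H_M$ be a $\pm1$ checkerboard on the largest subcube with an even number of voxels per side, and zero elsewhere. Put $u=x_0+\frac{B-a}2h$. By Lemma 4.1(ii) with $\varepsilon=2/M$, and by (16),
$$\sum_{t<jk}r_t(x_0)^2\le\frac{Cjk}M\|x_0-u\|^2 .$$
This sum does not depend on the order, and neither does Lemma 5.1. Apply that lemma with $v=x_0$:
$$\tfrac12\|x_{jk}-x_0\|^2\le V_{jk}(x_0)\le\frac{\gamma K^2}4\sum_{t<jk}r_t(x_0)^2\le\frac{Cjk}M\|x_0-u\|^2 .$$
Part (iii) follows from the triangle inequality. ∎

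**Remark 5.1** For inconsistent data, (18) describes the descent to the level $C\Lambda\min_Xf$. It does not assert convergence to the exact maximizer of the likelihood. As observed in [BMN01], solving the problem to high accuracy tends to spoil the image. Section 6 gives a guarantee for the image itself.

**Remark 5.2** Part (i) applies to unclipped OSEM as long as $u$ and the iterates stay below $B$. The following example, without voxels, bins or background, shows what can happen when there is no such bound.

Let $u$ be the uniform measure on a circle with polar angle $\phi$. Use $k\ge3$ single views with azimuths $\phi_t$ in the golden-ratio order. A view sees the even part of a density under the reflection $\phi\mapsto2\phi_t+\pi-\phi$. The OSEM step, linearized at $u$, is the orthogonal projection onto the odd functions.

On the harmonic of degree $k'$, this is the projection onto the line spanned by $\sin k'(\phi-\phi_t-\pi/2)$. Cassini's identity gives $k'^2\equiv\pm1\pmod k$, so successive lines meet at the angle $\pi/k$. A pass therefore reduces this error only by the factor $\cos^k(\pi/k)=1-O(1/k)$. Linearized EM halves it at each iteration. On this source, subsets *slow down* the linearized method by a factor of order $k$.

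## 6 Reconstruction from a single pass over Poisson data

Fix $0<a<B$, $0<s\le1$ and $C_s>0$. Let $\mathcal F_s$ be the class of densities $\rho:\Omega\to[a,B]$ with
$$\int_{\Omega\cap(\Omega-h)}|\rho(q+h)-\rho(q)|^2dq\le C_s|h|^{2s}\qquad\forall h\in\mathbf R^d .$$
Positive piecewise constant phantoms with smooth interfaces correspond to $s=\frac12$.

Let $N\ge3$ be the dose, and put $\bar y_t=A_t\rho+b$. The bins record independent Poisson counts with means $\vartheta\bar y_t$, where
$$\vartheta=\frac{N\cdot(\text{volume of a bin})}{k\,|\Theta_t|}.$$
The expected total count is of order $N$. The data $y_t$ are the counts divided by $\vartheta$. We no longer assume (3), and most bins may be empty.

Choose $M=\lceil N^{1/(2s+d+1)}\rceil$. Run OSEM from any $x_0\in X$ for $J=\lfloor k/L\rfloor$ blocks, with relaxation $\lambda_j$ in block $j$. Call the result $\widehat\rho$. No subset is read twice. In this section constants depend only on $D,a,b,B,s,C_s$.

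**Theorem 6.1** *Let the sampling assumption hold, with bins of side at least $\eta/2$. There are $C_1,c_1>0$ with the following properties.*

(i) *If $k\ge C_1M\ln^3N$ and $1/\lambda_j=\nu^2+c_1\max(0,j-J/2)$, then*
$$\sup_{\rho\in\mathcal F_s}\mathbf E\|\widehat\rho-\rho\|^2\le C\,N^{-2s/(2s+d+1)}. \tag{28}$$

(ii) *If $C_1M\ln^5N\le k\le2C_1M\ln^5N$ and $\lambda_j\equiv1$, then (28) holds with an additional factor $\ln^9N$.*

(iii) *For any directions and bins, every estimator has worst-case risk over $\mathcal F_s$ at least $c\,N^{-2s/(2s+d+1)}$.*

Minimax rates for PET go back to Johnstone and Silverman ([Joh90]), who attain them with orthogonal series estimators. Part (iii) is of a standard type and is proved in Appendix 2. The new point is that one pass of OSEM in a fixed order attains the rate. Decreasing the relaxation within a pass was proposed by Tanaka and Kudo ([Tan03]), and two-phase schedules like that in (i) are familiar from stochastic approximation.

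**Proof of (i) and (ii).** Take $\alpha=b$ and $\beta=b+2B$. We choose $C_1$ so large that $k\ge D/\eta$. Then $L$ is of order $M$, and $1\le\nu\le C\ln N$.

$1^0$. Put $\bar\mu_t=\mathbf E_t\mu_t$. This is the multiplier (6) for the data $\bar y_t$, and $\bar\mu_t\ge b/\beta$.

Let $\Delta$ be the volume of a bin. A subset has $2^{d-1}|\Theta_t|/\Delta$ bins. The back-projection of the indicator of one bin has squared norm at most $2\Delta/|\Theta_t|^2$. Given the past, the entries of $y_t/(A_tx_t+b)$ are independent, with variances at most $C/\vartheta$. Therefore
$$\mathbf E_t\|\mu_t-\bar\mu_t\|^2\le\frac{C\lambda^2}{|\Theta_t|\vartheta}\le\frac{C\lambda^2kM^{d-1}}N. \tag{29}$$

$2^0$. Fix a voxel and a value $v\in[a,B]$. Put $z_0=ab/\beta$. Let $\varphi(z)=\mathrm{kl}(v,z)$ for $z\ge z_0$, and continue $\varphi$ by its tangent line for $z<z_0$. Then $\varphi'$ is Lipschitz with constant $B/z_0^2$.

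Since $\varphi$ is convex with its minimum at $v$, we have $\varphi(z)\ge\mathrm{kl}(v,\mathrm{clip}(z))$ for all $z$. Also $x_t\bar\mu_t\ge z_0$. It follows that, in this voxel,
$$\mathbf E_t\,\mathrm{kl}(v,x_{t+1})\le\mathbf E_t\,\varphi(x_t\mu_t)\le\mathrm{kl}(v,x_t\bar\mu_t)+C\,\mathbf E_t(\mu_t-\bar\mu_t)^2 .$$
Integrate over $\Omega$, and apply (22) to the data $\bar y_t$, which satisfy (3). By (29), inequality (23) holds with
$$g_t=A_t\rho,\qquad \sigma^2=C\lambda kM^{d-1}/N .$$

$3^0$. Let $u\in X$ consist of the voxel averages of $\rho$. Writing the variance on each voxel as a double integral, we get
$$\|u-\rho\|^2\le\frac{M^d}2\int_{|h|_\infty\le1/M}C_s|h|^{2s}dh\le CM^{-2s}.$$
By Lemma 4.1(ii) and (16), on every block $\sum_tr_t(u)^2\le CLM^{-1-2s}\le CM^{-2s}$.

Put $\Phi_j=\mathbf EV_{jL}(u)$ and $\Sigma=kM^d/N$. Then $\Phi_0\le C$, and (25) gives
$$\Phi_{j+1}\le\Big(1-\frac{4c_1\lambda_j}{1+\lambda_j^2\nu^4}\Big)\Phi_j+C_2\lambda_j\big(M^{-2s}+\lambda_j\Sigma\big) \tag{30}$$
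for some $c_1\in(0,\frac14]$ and $C_2$. This defines $c_1$.

$4^0$. In case (i), $\lambda_j\le\nu^{-2}$, so the first factor in (30) is at most $1-2c_1\lambda_j$. Moreover $1/\lambda_{j+1}\le1/\lambda_j+c_1$, whence $\lambda_{j+1}\ge\lambda_j(1-c_1\lambda_j)$. Induction now yields
$$\Phi_j\le\Phi_0\prod_{i<j}(1-2c_1\lambda_i)+\frac{C_2}{c_1}\big(M^{-2s}+\lambda_j\Sigma\big).$$
For $j=J$ the product is at most $\exp(-c_1J/\nu^2)$, which is at most $1/N$ if $C_1$ is large. Also $\lambda_J\le2/(c_1J)\le CM/k$, so
$$\lambda_J\Sigma\le CM^{d+1}/N\le CM^{-2s}.$$
Thus $\Phi_J\le CM^{-2s}$. By (20), $\mathbf E\|\widehat\rho-\rho\|^2\le4\Phi_J+2\|u-\rho\|^2$, and (28) follows.

In case (ii), (30) gives
$$\Phi_J\le Ce^{-cJ/\nu^4}+C\nu^4(M^{-2s}+\Sigma).$$
The first term is at most $C/N$ if $C_1$ is large, and $\Sigma\le CM^{-2s}\ln^5N$. This proves (ii). ∎

## 7 Conclusions

For a sufficiently sampled parallel-beam scanner with a positive background, and under the stated bounds on images and data, we have shown the following.

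1. In the standard fixed orders, $k$ subsets accelerate Mirror Descent and clipped EM by a factor of $k$, up to logarithms, until the misfit is comparable to its optimal value. For OSMD, arbitrary additional convex constraints are allowed.

2. For images bounded away from zero and exact data, about $M$ subsets halve the error in a polylogarithmic number of passes. EM needs the order of $M$ iterations in the worst case.

3. With Poisson data and enough subsets, one pass of relaxed, clipped OSEM attains the minimax rate over $\mathcal F_s$, in two and in three dimensions.

We have not optimized the constants or the powers of the logarithms. We also do not know whether clipping can be omitted when only the true image is assumed to be bounded.

## 8 Appendix 1: Proof of Proposition 2.1

$1^0$. Adding the opposite directions to every subset does not change $\pi_t$, so we do this. Let $\bar\pi(\omega,\varepsilon)$ be the probability that $|\theta\cdot\omega|\le\varepsilon$, where $\theta$ is uniform on the circle ($d=2$) or on the belt $|\theta_3|\le h_0$ ($d=3$). Then
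$$c\varepsilon\le\bar\pi(\omega,\varepsilon)\le C\varepsilon\qquad(0<\varepsilon\le1), \tag{31}$$
and the upper bound also holds for $\varepsilon>1$. In this appendix, $c$ and $C$ depend only on $h_0$.

For $d=2$, (31) is immediate. For $d=3$, the whole zone $|\theta\cdot\omega|\le\varepsilon$ has area $4\pi\varepsilon$, which gives the upper bound. The central great circle of the zone meets the equator. A cap of fixed radius around a meeting point lies in the belt, and the zone occupies area at least $c\varepsilon$ in this cap.

$2^0$. For digit reversal, call the lengths $\ell=1,p_1,p_1p_2,\dots,k$ *admissible*. On a run $[i\ell,(i+1)\ell)$, the numbers $j(t)/k$ form a shifted regular $\ell$-point grid modulo 1.

For the golden-ratio order, call the Fibonacci numbers $\ell\le k$ admissible. If $\ell'$ precedes $\ell$, then $\gcd(\ell',\ell)=1$ and $|k'/k-\ell'/\ell|\le\ell^{-2}$. So on any run of length $\ell$, the numbers $j(t)/k$ can be matched with such a grid with errors at most $1/\ell$.

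In both cases, the uniform distribution on the directions of the run can be coupled with the distribution of step $1^0$ so that no point moves by more than $C(1/(\ell m)+1/m')$. For $d=2$ the term $1/m'$ is absent. Choose $C'\ge1$ so that this distance is at most $\varepsilon/2$ whenever $\ell m$ and $m'$ are at least $C'/\varepsilon$. The mean of $\pi_t(\omega,\varepsilon)$ over the run then lies between $\bar\pi(\omega,\varepsilon/2)$ and $\bar\pi(\omega,3\varepsilon/2)$. By (31), it is of order $\varepsilon$.

$3^0$. Let $p\ge2$ bound the ratios of successive admissible lengths, and take $D\ge4pC'$. Let $\varepsilon\in[\eta,1]$.

If $|I|\ge k$, the mean over $I$ is within a factor 2 of the mean over a pass. Step $2^0$ applies to a pass, with $\ell=k$.

Otherwise $D/\varepsilon\le|I|<k$. There is then an admissible $\ell$ with $C'/\varepsilon\le\ell\le pC'/\varepsilon\le|I|/4$. The runs of length $\ell$ contained in $I$ have total length at least $|I|/2$. Those meeting $I$ have total length at most $3|I|/2$.

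In either case, (1) follows after increasing $D$. ∎

## 9 Appendix 2: Proof of Theorem 6.1(iii)

We use Assouad's lemma in the following form ([Tsy09], Theorem 2.12). Let probability laws be indexed by $\{-1,1\}^n$, and suppose the Kullback–Leibler divergence is at most 1 whenever the indices differ in one coordinate. Then every estimator of the index has worst-case expected Hamming error at least $cn$, with an absolute constant $c>0$.

Fix a smooth function $\varphi\ne0$ supported in the interior of $\Omega$. Let $q_i$ be the centers of the $n=M^d$ voxels, and put
$$\varphi_i(q)=\delta M^{-s}\varphi(M(q-q_i)),\qquad \rho_\epsilon=\frac{a+B}2+\sum_i\epsilon_i\varphi_i,\qquad \epsilon\in\{-1,1\}^n .$$
These functions are $s$-Hölder with constant at most $C\delta$. They belong to $\mathcal F_s$ if the constant $\delta$ is small.

Chords of a voxel are shorter than $2/M$. Hence, in every direction,
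$$\|P_\theta\varphi_i\|_{L^2}^2\le\frac2M\|\varphi_i\|^2\le C\delta^2M^{-2s-d-1}.$$
The divergence between the laws with mean data $\bar y$ and $\bar y'$ equals $\frac Nk\sum_{t<k}\int_t\mathrm{kl}(\bar y_t,\bar y_t')$. For neighboring indices, (4) and $\bar y,\bar y'\ge b$ bound it by $C\delta^2NM^{-2s-d-1}$. This is at most 1 for small $\delta$.

Given an estimator of $\rho$, estimate each $\epsilon_i$ by the nearer of the two alternatives on voxel $i$. Every wrong sign contributes at least $\|\varphi_i\|^2\ge cM^{-2s-d}$ to the squared error. By Assouad's lemma, the worst-case risk is at least $cM^{-2s}\ge c'N^{-2s/(2s+d+1)}$. ∎
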